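# Analytical formulas and NP-hardness for minimizing monotone spectral losses of $A+BXC$ when the rank of $X$ is fixed

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f\not\equiv0$ be any nondecreasing right-continuous function on $[0,\infty)$ with $f(0)=0$. We determine the complexity of minimizing $\sum_i f(\sigma_i^2(A+BXC))$ over complex matrices $X$ of rank at most $t$, where $t$ is part of the input. Analytical formulas give the minimum when $f$ is a multiple of $x$, of $\log(1+bx)$, or of a single step. For every other $f$, it is NP-hard to approximate the infimum within some constant factor. For $A+BX$ the solvable family is larger: either $f$ is an integral of $1/g$ for a positive polynomial $g$ of degree at most two, or $f$ consists of at most two steps. All other $f$ are again NP-hard. Two applications compare rank minimization with norm minimization.

## 1 Introduction

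A fixed-rank approximation problem is specified by a feasible set and by a measure of the residual. Whether it has a solution in closed form depends on both. Here the residual is the matrix-valued function $A+BXC$, where $A\in\mathbb C^{m\times n}$, $B\in\mathbb C^{m\times p}$ and $C\in\mathbb C^{q\times n}$ are given, and the measure is allowed to vary.

Call $f:[0,\infty)\to[0,\infty)$ a *loss* if it is nondecreasing and right-continuous, with $f(0)=0$ and $f\not\equiv0$. Its objective function is
$$\rho_f(Y)=\operatorname{tr}f(Y^*Y)=\sum_i f(\sigma_i^2(Y)).\tag{1.1}$$
This class contains the Schatten norms and quasi-norms, raised to their exponents, and the usual continuous substitutes for the rank. It also contains the numerical rank $r_\tau=\rho_{\chi_\tau}$, where $\tau>0$ and $\chi_\tau$ is the indicator function of $[\tau,\infty)$.

**Problem 1.1.** Find all losses $f$ for which there are efficiently computable formulas for
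$$\text{minimize }\rho_f(A+BX)\quad\text{s.t. }X\in\mathbb C^{p\times n},\ \operatorname{rank}(X)\le t,\tag{1.2}$$
$$\text{minimize }\rho_f(A+BXC)\quad\text{s.t. }X\in\mathbb C^{p\times q},\ \operatorname{rank}(X)\le t.\tag{1.3}$$

Since $\rho_f$ is upper semicontinuous, the infima are unchanged under the restriction $\operatorname{rank}(X)=t$, whenever it is feasible.

For $B=I$ and $C=I$, a truncated singular value decomposition is optimal for every loss [6, 18]. For general $B$ and $C$, individual objective functions have been treated by separate methods:

- the Frobenius norm, by Sondermann [20] and by Friedland and Torokhti [8] (see also [16]);
- the spectral norm, by Sou and Rantzer [21] (see also [11]);
- the determinant, in reduced-rank regression and growth curve models [1, 19];
- the rank, by Tian [22].

In particular, the formulas of [22] give
$$\min_{\operatorname{rank}(X)\le t}\operatorname{rank}(A+BXC)=\max\left\{\operatorname{rank}(A)-t,\ \operatorname{rank}[A,B]+\operatorname{rank}\begin{bmatrix}A\\C\end{bmatrix}-\operatorname{rank}\begin{bmatrix}A&B\\C&0\end{bmatrix}\right\}.\tag{1.4}$$
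Tian observed that closed-form answers are rare for general objective functions, and proposed comparing (1.4) with norm minimization. Wang, Li and Lim [23] recently showed that the minimizer in (1.3) can depend on which Schatten norm is used.

We solve Problem 1.1, assuming $\mathrm P\ne\mathrm{NP}$. For a real polynomial $g(x)=1+bx+cx^2$ that is positive on $[0,\infty)$, put
$$f_g(x)=\int_0^x\frac{dy}{g(y)}.\tag{1.5}$$
Up to positive multiples, the solvable losses are as follows.

| Function | Continuous losses | Discontinuous losses |
|---|---|---|
| $A+BX$ | $f_g$ with $\deg g\le2$ | one or two steps |
| $A+BXC$ | $f_g$ with $\deg g\le1$ | one step |

Every other loss is *hard*. This means that, for some $\varepsilon>0$ depending only on $f$, it is NP-hard to approximate the infimum within the factor $1+\varepsilon$, given rational matrices and the integer $t$. No smoothness, convexity or computability of $f$ is assumed. The formulas for $\deg g\le1$ are essentially those of [1, 8, 19, 20]. The main result is that the table is exhaustive.

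Throughout, $r(\cdot)$, $\mathscr R(\cdot)$ and $(\cdot)^\dagger$ denote rank, range and Moore–Penrose inverse. We put $E_B=I-BB^\dagger$ and $F_C=I-C^\dagger C$. The symbols $i_\pm$ count positive and negative eigenvalues. The Frobenius norm is $\|\cdot\|$ and the spectral norm is $\|\cdot\|_2$. Projectors are orthogonal, and an isometry is a matrix with orthonormal columns. If $Q=VV^*$ for an isometry $V$, then $H|_Q=V^*HV$. The projector onto the graph $\{(x,Tx)\}$ is $Q_T$. Finally,
$$\widehat X=\begin{bmatrix}0&X\\X^*&0\end{bmatrix}.$$

We need several known or elementary results. The first follows by taking Schur complements in bordered matrices.

**Lemma 1.2.** *Let $\Theta$ and $\Xi$ be nonsingular Hermitian matrices. Then*
$$i_\pm(\Theta+U\Xi U^*)=i_\pm(\Theta)-i_\mp(\Xi)+i_\mp(\Xi^{-1}+U^*\Theta^{-1}U).\tag{1.6}$$
*If $U$ has full column rank $k$, then*
$$i_-(\Theta|_{\ker U^*})=i_-(\Theta)-k+i_+(U^*\Theta^{-1}U).\tag{1.7}$$
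*In each identity, the first and last matrices have the same nullity.*

**Lemma 1.3.** *Let $f$ be nondecreasing with $f(0)=0$, and let $t\le r(B)$. The infimum in (1.2) equals that of $\rho_f((I-VV^*)A)$ over isometries $V$ with $t$ columns in $\mathscr R(B)$. In particular, for $D\succeq0$ the problem*
$$\text{minimize }\operatorname{tr}f(D+A_1^*PA_1)\quad\text{over projectors }P\text{ of rank }s\tag{1.8}$$
*is the case $A=\begin{bmatrix}A_1\\D^{1/2}\end{bmatrix}$, $B=\begin{bmatrix}I_p\\0\end{bmatrix}$, $t=p-s$ of (1.2).*

**Proof.** Choose $V$ with $\mathscr R(BX)\subseteq\mathscr R(V)\subseteq\mathscr R(B)$. Multiplying $A+BX$ by $I-VV^*$ increases no singular value and gives $(I-VV^*)A$. This residual is attained at $X=-B^\dagger VV^*A$. $\square$

The next lemma is a close relative of results in [4, 15], and we do not claim it as new.

**Lemma 1.4.** *The largest dimension of a subspace on which two Hermitian matrices $N_1,N_2$ are both positive definite is*
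$$d(N_1,N_2)=\min_{0\le\theta\le1}i_+(\theta N_1+(1-\theta)N_2).$$

**Proof.** The upper bound is clear. By compactness, we may slightly decrease $N_1,N_2$ in the Löwner order to a generic pair without decreasing $d$. A generic pair is congruent to a direct sum of scalar pairs and pairs
$$\begin{bmatrix}0&1\\1&0\end{bmatrix},\quad\begin{bmatrix}0&z\\\bar z&0\end{bmatrix},\qquad z\notin\mathbb R;$$
see [14]. A pair of the latter kind contributes one to $i_+$ for every $\theta$. It has a common positive vector $(1,w)$, where $\operatorname{Re}w>0$ and $\operatorname{Re}(zw)>0$.

A scalar pair gives an affine function of $\theta\in[0,1]$. It is positive everywhere, nowhere, on an interval $[0,a)$, or on an interval $(b,1]$. The first type gives a common positive vector. Join functions of the last two types when $b<a$. A positive combination of two joined functions is a positive constant, so their two coordinates also give a common positive vector.

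For any vertex cover of this bipartite graph, some $\theta$ lies between all uncovered $a$ and all uncovered $b$. The cover then contains every function of these two types that is positive at $\theta$. By König's theorem, a maximum matching therefore brings the total to at least $d$ common positive vectors. They have disjoint supports, so they are orthogonal for both forms. $\square$

**Lemma 1.5.**

(a) [7] *For some $\varepsilon_0>0$, it is NP-hard to distinguish 5-regular graphs that are 3-colorable ("good") from those in which every 3-coloring leaves at least a fraction $\varepsilon_0$ of the edges monochromatic ("bad").*

(b) (Selberg; see [17, §4.4].) *In any unitary representation of $SL_2(\mathbb F_\ell)$, with $\ell$ prime, the distance from a vector $v$ to its group average is at most an absolute constant times $\max_j\|g_jv-v\|$. Here $g_1=\begin{bmatrix}1&1\\0&1\end{bmatrix}$ and $g_2=\begin{bmatrix}0&-1\\1&0\end{bmatrix}$.*

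(c) (Wiener; see [12].) *The Fourier coefficients of a finite nonatomic measure $\nu$ on the circle satisfy $\sum_{|j|\le k}|\hat\nu(j)|^2=o(k)$.*

## 2 Optimization over unitary matrices and projectors

Each construction below starts from a graph as in Lemma 1.5(a). By taking disjoint copies, we may assume the graph is larger than any fixed constant. The construction runs in polynomial time. It produces matrices of dimensions proportional to a parameter $N$, with bounded spectral norms, and a threshold $\alpha=O(N)$.

A minimization problem *has a gap* if its infimum is at most $\alpha$ for good graphs and at least $\alpha+\gamma N$ for bad graphs. The letter $\gamma$ denotes a positive constant that may change between statements. Since $\alpha=O(N)$, a gap for (1.2) or (1.3) proves that $f$ is hard.

All small and large parameters are independent of the graph. They are fixed in the order of their introduction, and implied constants may depend on earlier ones. A matrix error $O(\delta)$ is measured in spectral norm. We write $M\approx M'$ when $\|M-M'\|/\sqrt N$ tends uniformly to zero in the limit being considered.

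Some constructions use real constants, or fixed continuous functions of bounded symmetric matrices. Replace these by fixed rational numbers and polynomials. This approximates the data to any fixed accuracy in spectral norm, and $\alpha$ to any fixed multiple of $N$. All gaps below survive a sufficiently small change of this kind. This is why $f$ need not be computable.

The first construction uses the idea of quantum expanders [10].

**Lemma 2.1.** *One can construct rational symmetric matrices $G,E,\Pi$ of order $N$, each with $7\times7$ equal blocks, with the following properties. We have $G=\operatorname{diag}(I,2I,\ldots,7I)$, the diagonal blocks of $E$ vanish, and $\Pi$ is a projector supported in block $(1,1)$. Moreover:*

(a) *for a good graph, some unitary $Z$ satisfies $ZG=GZ$, $ZE=-EZ$ and $\Pi Z\Pi=0$;*

(b) *for a bad graph, every unitary $Z$ satisfies*
$$\|ZG-GZ\|+\|ZE+EZ\|+\|\Pi Z\Pi\|\ge\gamma\sqrt N.$$

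**Proof.** Give each edge three slots, one at each end and one spare, and let $n$ be the number of slots. Let the permutation matrix $\pi$ cycle the five slots at each vertex and fix the spare slots. Let $\Pi_0$ be the direct sum, over the edges, of $3\times3$ matrices with all entries $1/3$.

Choose a power of two $h\in[n,2n)$ and a prime $\ell\in(h,2h)$, and put $d=\ell+1$. Let $V_1,V_2$ be the permutation matrices of $g_1,g_2$ on the projective line over $\mathbb F_\ell$. Let $\Delta_i$ be the diagonal $d\times d$ matrix containing row $i$ of the Sylvester–Hadamard matrix of order $h$, padded with zeros. Put
$$U_3=I,\quad U_4=I_n\otimes V_1,\quad U_5=I_n\otimes V_2,\quad U_6=\operatorname{diag}(\Delta_1,\ldots,\Delta_n),\quad U_7=\pi\otimes I_d.$$
The nonzero blocks of $E$ above the diagonal are $E_{1j}=I$ and $E_{2j}=U_j$ for $3\le j\le7$. The nonzero block of $\Pi$ is $\Pi_0\otimes I_d$. Thus $N=7nd$.

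(a) Use the cube roots of unity as colors, and give each spare slot the color missing from its edge. This defines $z\in\mathbb C^n$. Take $Z$ block diagonal, with $Z_1=Z_2=\operatorname{diag}(z)\otimes I$ and $Z_j=-Z_1$ for $j\ge3$.

(b) Otherwise there is a sequence of bad graphs with $N\to\infty$ for which all three matrices are $\approx0$. Then $Z\approx\operatorname{diag}(Z_1,\ldots,Z_7)$, where the $Z_j$ are its diagonal blocks. The relation $ZE+EZ\approx0$ gives $Z_j\approx-Z_1$ for $j\ge3$, then $Z_2\approx Z_1$, and then $Z_1U_j\approx U_jZ_1$.

By Lemma 1.5(b), $Z_1$ is close to its average under conjugation by $I\otimes SL_2(\mathbb F_\ell)$. The action on the projective line is doubly transitive. Hence this average is $Z_0\otimes(I-e)+Z_0'\otimes e$, where $e$ projects onto the constant vectors and $Z_0,Z_0'$ are contractions. Since $d\to\infty$, we obtain $Z_1\approx Z_0\otimes I$. Next,
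$$\|U_6(Z_0\otimes I)-(Z_0\otimes I)U_6\|^2=2h\sum_{i\ne j}|(Z_0)_{ij}|^2,\qquad 2h\ge d.$$
Therefore $Z_1\approx\operatorname{diag}(z)\otimes I$. We may take $|z_i|=1$, because $Z_1^*Z_1\approx I$. The relations involving $U_7$ and $\Pi$ now give
$$\sum_i|z_{\pi(i)}-z_i|^2+\sum_{\text{edges}}|z_a+z_b+z_c|^2=o(n),$$
where $a,b,c$ are the slots of the edge.

Assign to each vertex the value of one of its slots. On all but $o(n)$ edges, the ratio of the two end values is $e^{\pm2\pi i/3}+o(1)$. Cut the circle into three equal arcs at a random position, and color the vertices by these arcs. The expected number of monochromatic edges is $o(n)$, a contradiction. $\square$

Deleting the off-diagonal blocks of a unitary $Z$ moves it by at most $\|ZG-GZ\|$. A nearest unitary matrix to the result is a polar factor. It can be chosen block diagonal, and Hermitian if $Z$ is Hermitian. Thus $ZG\approx GZ$ implies that $Z$ is close to a block diagonal unitary matrix.

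Put $W=E+\Pi$ and $w=2\operatorname{tr}\Pi$. For block diagonal unitary $Z$,
$$\|ZW+WZ\|^2=w+\|ZE+EZ\|^2+2\|\Pi Z\Pi\|^2.$$
The matrix in (a) gives the value $w$. For a bad graph and any unitary $Z$, we obtain, after decreasing $\gamma$,
$$\|ZG-GZ\|\le\gamma\sqrt N\quad\Longrightarrow\quad\|ZW+WZ\|^2\ge w+\gamma N.\tag{2.1}$$

General quadratic optimization over projectors is NP-hard [13]. We need a gap for two special quadratic functions. The one with $\sigma=-1$ also occurs in quantum embedding [2].

**Lemma 2.2.** *For each $\sigma=\pm1$, one can construct a real diagonal $\Gamma$, a real symmetric $L$ and an integer $s$ for which*
$$q_\sigma(P)=\sigma\operatorname{tr}(P\Gamma P\Gamma)+\operatorname{tr}(LP)$$
*has the following properties. For a good graph, $q_\sigma(P)\le\alpha$ for some projector of rank $s$. For a bad graph, $q_\sigma(P)\ge\alpha+\gamma N$ for all projectors, of any rank.*

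**Proof.** Write $J=2P-I$. Let $R=T\Gamma+\sigma\Gamma T$ with $T$ bounded and real symmetric. For large $\lambda$, define
$$p_\lambda(J)=\|\lambda(J\Gamma+\sigma\Gamma J)+R\|^2,\qquad p_\infty(J)=\tfrac14\|JR-\sigma RJ\|^2.$$
Expansion shows that $p_\lambda=8\lambda^2q_\sigma+\text{constant}$ for a suitable $L$. We use two facts.

(i) We have $p_\lambda\ge p_\infty$, because the orthogonal projection $M\mapsto(M-\sigma JMJ)/2$ annihilates $J\Gamma+\sigma\Gamma J$. Also, $p_\lambda(J)=O(N)$ forces $\|J\Gamma+\sigma\Gamma J\|=O(\sqrt N/\lambda)$.

(ii) If $J_0\Gamma+\sigma\Gamma J_0=0$, there is a Hermitian unitary $J=J_0+O(1/\lambda)$ with the same trace and with $p_\lambda(J)=p_\infty(J_0)+O(N/\lambda)$. To see this, put $T_\pm=(T\pm J_0TJ_0)/2$ and
$$J=(J_0-T_-/\lambda)(I+T_-^2/\lambda^2)^{-1/2}.$$
This is Hermitian and unitary, since $T_-$ anticommutes with $J_0$. Up to $O(1/\lambda)$, the matrix $\lambda(J\Gamma+\sigma\Gamma J)+R$ equals
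$$T_+\Gamma+\sigma\Gamma T_+=\tfrac12(R-\sigma J_0RJ_0).$$

For $\sigma=1$, take $\Gamma=\operatorname{diag}(G,-G)$ and $R=\operatorname{diag}(W,-W)$, and solve for $T$ block by block. If $J\Gamma+\Gamma J\approx0$, then deleting blocks and taking polar factors gives $J\approx\widehat Z$ with $Z$ block diagonal and unitary. Such a $\widehat Z$ has trace zero and anticommutes with $\Gamma$. Moreover, $p_\infty(\widehat Z)=\frac12\|ZW+WZ\|^2$. The assertion follows from (i), (ii) and (2.1).

For $\sigma=-1$, write the problem just obtained, up to a positive factor and a constant, as
$$q(J_1)=\|J_1\Gamma_1+\Gamma_1J_1\|^2+\operatorname{tr}(L_1J_1).$$
Take $\Gamma=\operatorname{diag}(I,2I,3I)$. Let $R$ be skew-symmetric with zero diagonal blocks, $R_{12}=R_{23}=\omega I$ and $R_{13}=\Gamma_1$. Again $T$ is found block by block. For $J=\operatorname{diag}(J_1,J_2,J_3)$,
$$2p_\infty(J)+\operatorname{tr}(L_1J_1)=\omega^2\|J_1+J_2\|^2+\omega^2\|J_2+J_3\|^2+\|J_1\Gamma_1+\Gamma_1J_3\|^2+\operatorname{tr}(L_1J_1).$$
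This equals $q(J_1)$ when $J_1=-J_2=J_3$. In general it is at least
$$q(J_1)+\tfrac12\omega^2\|J_1-J_3\|^2-O(\sqrt N)\|J_1-J_3\|\ge q(J_1)-O(N/\omega^2).$$
Choose $\omega$ large and then $\lambda$ large. Applying (i) and (ii) to $2p_\lambda(J)+\operatorname{tr}(L_1J_{11})$ finishes the proof. $\square$

The next lemma explains why quadratic polynomials appear in (1.5).

**Lemma 2.3.** *Let $h$ be smooth on an open interval $\mathcal I$ containing $y_0$, with $h'(y_0)>0$ and $(1/h')'''(y_0)\ne0$. One can construct $D$, $A_1$ and $s$ such that $D+A_1^*PA_1$ has its spectrum in $\mathcal I$ for every projector $P$, and minimizing $\operatorname{tr}h(D+A_1^*PA_1)$ over projectors of rank $s$ has a gap.*

**Proof.** Normalize so that $y_0=0$ and the fourth Taylor polynomial of $h$ is $p(y)=y+a_2y^2+a_3y^3+a_4y^4$. Divide the equation $p(y+\delta z)-p(y)=\delta$ by $\delta$. The implicit function theorem then gives an analytic solution near $(\delta,y)=(0,0)$,
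$$z(\delta,y)=1-2a_2y-a_2\delta+\cdots.$$
For bounded symmetric $\Gamma$, put $\Omega=z(\delta,\delta\Gamma)$ and expand
$$\operatorname{tr}p(\delta\Gamma+\delta\Omega^{1/2}P\Omega^{1/2})=\operatorname{tr}p(\delta\Gamma+\delta P\Omega)$$
in powers of $\delta$. The coefficient of $\delta^k$ is a fixed linear combination of traces of words of length at most $k$ in $\Gamma$ and $P$. Up to cyclic shifts and the relation $P^2=P$, the words of length at most four are $\Gamma^j$, $P\Gamma^j$ and $P\Gamma P\Gamma$.

The last word first occurs at order $\delta^4$. It arises from $a_2\delta^2\operatorname{tr}(P\Omega P\Omega)$, from $3a_3\delta^3\operatorname{tr}(\Gamma P\Omega P\Omega)$, and from the quartic term. Its coefficient is
$$\kappa=4a_2^3-6a_2a_3+2a_4=-\tfrac1{12}(1/h')'''(0)\ne0.$$
All other coefficients are determined by the scalar cases $P=0$ and $P=1$, whose values are $p(\delta\Gamma)$ and $p(\delta\Gamma)+\delta$. Hence the expansion is
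$$\operatorname{tr}p(\delta\Gamma)+\delta\,r(P)+\kappa\delta^4\operatorname{tr}(P\Gamma P\Gamma-P\Gamma^2)+O(\delta^5N).$$

Take $\Gamma,L,s$ from Lemma 2.2 with $\sigma=\operatorname{sign}\kappa$. Put
$$D=\delta\Gamma,\qquad A_1=\delta^{1/2}(I+\tfrac12\delta^3L')\Omega^{1/2},\qquad L'=\kappa\Gamma^2+|\kappa|L.$$
The extra factor adds $\delta^4\operatorname{tr}(L'P)+O(\delta^5N)$. On projectors of rank $s$, the objective is therefore a constant plus $|\kappa|\delta^4q_\sigma(P)+O(\delta^5N)$. Choose $\delta$ small. $\square$

**Lemma 2.4.** *One can construct a real diagonal $H$, a rational square matrix $T_0$, an integer $t$ and a constant $\kappa>0$ such that*
$$\psi(T)=\operatorname{tr}(HQ_T)+\kappa\,r(T-T_0)$$
*has a gap. For a good graph, $\psi(T)\le\alpha$ for some $T$ with $r(T-T_0)=t$.*

**Proof.** Take $\Gamma,L,s$ from Lemma 2.2 with $\sigma=1$, and let $n$ be the order of $\Gamma$. For small $\delta$, let $S_0=I+\frac12\delta^2L+O(\delta^4)$ and
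$$\psi_0(S)=\|S\|^2+\delta^2\operatorname{tr}(S^*\Gamma S\Gamma)+r(S-S_0).$$
Let $P$ project onto $\ker(S-S_0)$. Then $S=S_0P+Z$ with $Z=S(I-P)$, and
$$\psi_0(S)=n+\delta^2q_1(P)+\|Z\|^2+O\big(\delta^4n+\delta^2\sqrt n\,\|Z\|+\delta^2\|Z\|^2\big).$$
Thus $\psi_0(S)\ge n+\delta^2q_1(P)-O(\delta^4n)$, and $S=S_0P$ attains this value up to $O(\delta^4n)$. So $\psi_0$ has a gap, with $t=n-s$.

For small $\varepsilon$, substitute $T=\varepsilon(I-\delta\Gamma)^{1/2}S(I+\delta\Gamma)^{1/2}$. Let $T_0$ correspond to $S_0$, choosing the error in $S_0$ so that $T_0$ is rational. Put $\kappa=\varepsilon^2$ and $H=\operatorname{diag}(-D_1,D_2)$, where
$$2D_1=(I-\delta\Gamma)(I+\delta\Gamma)^{-1},\qquad 2D_2=(I+\delta\Gamma)(I-\delta\Gamma)^{-1}.$$
An entrywise calculation gives
$$\operatorname{tr}(D_1T^*T)+\operatorname{tr}(D_2TT^*)+\kappa\,r(T-T_0)=\varepsilon^2\psi_0(S).$$
On the other hand, a singular value decomposition $T=\sum\sigma_ku_kv_k^*$ gives
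$$\operatorname{tr}(HQ_T)=-\operatorname{tr}D_1+\sum_k\frac{\sigma_k^2}{1+\sigma_k^2}(v_k^*D_1v_k+u_k^*D_2u_k).$$
The factors in parentheses are at least $1/2$. Deleting a term of $T$ with $\sigma_k>2\varepsilon$ thus saves at least $\varepsilon^2$, and it increases $r(T-T_0)$ by at most one. We may therefore assume $\|T\|_2\le2\varepsilon$. In this range, $\psi(T)=-\operatorname{tr}D_1+\varepsilon^2\psi_0(S)+O(\varepsilon^4n)$. $\square$

The last two lemmas will handle losses with jumps. In both, $Q$ ranges over projectors of order $2N$ and rank $N$.

**Lemma 2.5.** *One can construct symmetric $F,L$ and a constant $\eta>0$ with the following properties. For a good graph, some $Q$ has $F|_Q\succeq0$ and $\operatorname{tr}(LQ)\le\alpha$. For a bad graph, $\operatorname{tr}(LQ)\ge\alpha+\gamma N$ whenever $F|_Q$ has at most $\eta N$ eigenvalues below $-2\eta$.*

**Proof.** Fix a constant $\omega\ge\|W\|_2+1$ and put $W_\pm=\omega I\pm W$. For large $\lambda$ and small $\varepsilon$, let
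$$L=\operatorname{diag}\big(\lambda W_+^{-1/2}GW_+^{-1/2},\,-G^{-1/2}W_-G^{-1/2}\big),\qquad F=\operatorname{diag}(\varepsilon^2W_+,-G^{-1}).$$
The condition $F|_Q\succeq0$ says that $Q=Q_T$ with $T=\varepsilon G^{1/2}ZW_+^{1/2}$ and $\|Z\|_2\le1$. For such $Q$,
$$\operatorname{tr}(LQ)=\text{constant}-\varepsilon^2\operatorname{tr}(\lambda Z^*GZG+Z^*W_-ZW_+)+O(\varepsilon^4N).$$
The middle term is concave in $Z$, so its minimum over contractions is attained at a unitary matrix. For unitary $Z$, it equals a constant plus
$$\tfrac12\varepsilon^2\big(\lambda\|ZG-GZ\|^2+\|ZW+WZ\|^2\big).$$
By (2.1), there is a gap under the exact constraint $F|_Q\succeq0$.

Under the relaxed constraint, $F+2\eta I$ is nonnegative on a subspace of codimension at most $\eta N$ in $\mathscr R(Q)$. This subspace lies in the graph of
$$T'=(G^{-1}-2\eta I)^{-1/2}Z(\varepsilon^2W_++2\eta I)^{1/2}$$
for some contraction $Z$. Now $r(Q-Q_{T'})\le2\eta N$ and $T'=T+O(\eta)$. The lower bound therefore changes by $O(\eta N)$. Choose $\eta$ small. $\square$

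**Lemma 2.6.** *One can construct symmetric $F_1,F_2,F_3$ and a constant $\eta>0$ such that, with $F_4=F_1+F_2+2F_3$:*

(a) *for a good graph, some $Q$ has $F_j|_Q\succeq\eta^2I$ for all four $j$;*

(b) *for a bad graph and every $Q$, one of $F_1|_Q$, $F_2|_Q$, $F_4|_Q$ has more than $\eta^4N$ eigenvalues below $-\eta^2$;*

(c) *the matrix $\begin{bmatrix}F_1&F_3\\F_3&F_2\end{bmatrix}$ has a bounded inverse and $2N$ eigenvalues of each sign.*

**Proof.** Let $I_1$ be the projector onto the first of the seven blocks. Put
$$H_1=\operatorname{diag}(I,-I),\quad H_2=\operatorname{diag}(G,-G),\quad H_3=-H_1-H_2,$$
$$K=\operatorname{diag}(\tfrac12I_1-W,\tfrac12I_1-W),\qquad F_j=H_j+\eta(K+\eta I).$$
At $\eta=0$, the matrix in (c) splits into $2\times2$ blocks with determinants $j-(1+j)^2<0$, where $1\le j\le7$. This proves (c) for small $\eta$.

For block diagonal unitary $Z$, we have $H_j|_{Q_Z}=0$ and
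$$2K|_{Q_Z}=S:=I_1-W-Z^*WZ.$$
For the matrix in Lemma 2.1(a), $S=I_1-\Pi-Z^*\Pi Z$. The two subtracted projectors have orthogonal ranges, so $S\succeq0$. This proves (a).

Suppose (b) fails for arbitrarily small $\eta$. The three compressions are then within $O(\eta^2\sqrt N)$ of the positive semidefinite cone. Distance to this cone is subadditive, and $F_1+F_2+F_4=6\eta(K+\eta I)$. Hence $K|_Q$ is within $O(\eta\sqrt N)$ of the cone. The same holds for the three matrices $H_j|_Q$. Their sum is zero, so $H_j|_Q\approx0$.

Write $Q=VV^*$, where $V$ has square blocks $V_1,V_2$. The relation for $H_1$ shows that $\sqrt2V_1$ and $\sqrt2V_2$ are close to unitary matrices. Thus $Q\approx Q_Z$ with $Z$ unitary. The relation for $H_2$ lets us take $Z$ block diagonal. Consequently $S\approx S_+$, the positive part of $S$.

Since $\operatorname{tr}((I-I_1)S)=0$,
$$\|S_+(I-I_1)\|^2\le\|S_+\|_2\operatorname{tr}((I-I_1)S_+)=o(N).$$
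The off-diagonal blocks of $S$ are therefore small, that is, $E+Z^*EZ\approx0$. Also $\|\Pi Z\Pi\|^2=-\operatorname{tr}(\Pi S)\le o(N)$. This contradicts Lemma 2.1(b). $\square$

## 3 Optimization of $A+BX$

We first treat (1.2), and use the result in Section 4. In the formulas we assume, without loss of generality, that $B$ has full column rank and $t\le p$.

Factor the polynomial in (1.5) as $g(x)=(1+ux)(1+vx)$ with $u,v\in\mathbb C$. Differentiation gives
$$e^{(u-v)f_g(x)}=\frac{1+ux}{1+vx}.\tag{3.1}$$

**Theorem 3.1.** *Let $f$ be a loss.*

(a) *Suppose $f=f_g$. Let $\theta_1\ge\cdots\ge\theta_p\ge0$ be the eigenvalues of*
$$[B^*g(AA^*)^{-1}B]^{-1}B^*AA^*g(AA^*)^{-1}B,$$
*with independent eigenvectors $z_1,\ldots,z_p$. Then*
$$\min_{r(X)\le t}\rho_f(A+BX)=\rho_f(A)-\sum_{i=1}^tf(\theta_i).\tag{3.2}$$
*A minimizer is $X=-B^\dagger PA$, where $P$ projects onto the span of $Bz_1,\ldots,Bz_t$.*

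(b) *Suppose $f=a_1\chi_{\tau_1}+a_2\chi_{\tau_2}$ with $a_1\ge a_2\ge0$. If neither $\tau_j$ is an eigenvalue of $AA^*$, put $N_j=B^*(AA^*-\tau_jI)^{-1}B$. Then*
$$\min_{r(X)\le t}\rho_f(A+BX)=\rho_f(A)-a_1k_1-a_2k_2,\tag{3.3}$$
*where*
$$k_1=\min\{t,\ i_+(N_1)\},\qquad k_2=\min\{t,\ i_+(N_2),\ t+d(N_1,N_2)-k_1\}.$$
*For arbitrary thresholds, (3.3) holds with $\tau_j-\varepsilon$ in place of $\tau_j$ in $N_j$, for all sufficiently small $\varepsilon>0$.*

(c) *If $f$ is not a positive multiple of a loss in (a) or (b), then $f$ is hard for (1.2).*

**Proof.** In (a) and (b), let $Y=(I-VV^*)A$ as in Lemma 1.3.

(a) We have
$$\det(I+uY^*Y)=\det(I+uA^*A)\det\big(V^*(I+uAA^*)^{-1}V\big)=\det(I+uA^*A)\det(S+vR),$$
where $S=V^*g(AA^*)^{-1}V$ and $R=V^*AA^*g(AA^*)^{-1}V$. Divide by the same identity with $u$ and $v$ exchanged. For $u\ne v$, (3.1) yields
$$\rho_f(Y)=\rho_f(A)-\operatorname{tr}f(S^{-1/2}RS^{-1/2}).$$
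The branch of the logarithm is fixed by scaling $A$ continuously to zero. The case $u=v$ follows by continuity in $b$. Since $f$ is increasing, Cauchy interlacing gives (3.2) and the stated minimizer.

(b) We have $r_\tau(Y)=n-i_+(\tau I-A^*A+A^*VV^*A)$. By (1.6),
$$r_\tau(Y)=r_\tau(A)-i_+\big(V^*(AA^*-\tau I)^{-1}V\big).$$
So we must choose a $t$-dimensional subspace on which $N_j$ has at least $l_j$ positive eigenvalues, and maximize $a_1l_1+a_2l_2$. Such a subspace exists if and only if
$$l_j\le\min\{t,i_+(N_j)\}\quad(j=1,2),\qquad l_1+l_2\le t+d(N_1,N_2).$$
For necessity, intersect the two positive subspaces. For sufficiency, Lemma 1.4 gives a common positive subspace of dimension $\max\{0,l_1+l_2-t\}$. Extend it to an $N_j$-positive subspace of dimension $l_j$, for each $j$. The sum of the two extensions has dimension at most $t$.

Since $a_1\ge a_2$, the optimum is $(l_1,l_2)=(k_1,k_2)$. The last assertion holds because $r_{\tau-\varepsilon}(Y)$ decreases to $r_\tau(Y)$ as $\varepsilon\downarrow0$, and the objective takes finitely many values.

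(c) Write the Stieltjes measure $df$ as $\mu_c+\mu_a$, where $\mu_c$ is nonatomic and $\mu_a$ is atomic. The following three steps cover every loss in (c).

*Step 1. If $\mu_c$ is neither zero nor a multiple of some $dx/g$, then $f$ is hard.*

We show that $f$ can imitate a smooth function satisfying Lemma 2.3. Take a compact interval in $(0,\infty)$ of positive $\mu_c$-measure, and identify it with $[-1,1]$ by an increasing affine map. This preserves the form (1.8), provided all spectra remain in the interval.

Let $T_k$ be the tridiagonal matrix of order $k-1$ with zero diagonal and off-diagonal entries $1/2$. For $0<\varepsilon<1$, put
$$\mathcal J_k(y)=\begin{bmatrix}y&\sqrt{\varepsilon/2}\,e_1^T\\\sqrt{\varepsilon/2}\,e_1&T_k\end{bmatrix}.$$
Its eigenvalues are the solutions $x$ of $\varphi_k(x)=y$, where, for $x=\cos\theta$,
$$\varphi_k(x)=x-\tfrac\varepsilon2e_1^T(xI-T_k)^{-1}e_1=(1-\varepsilon)\cos\theta+\varepsilon\sin\theta\cot k\theta.$$
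This function increases between its $k-1$ poles, and $\varphi_k(\pm1)=\pm(1-\varepsilon+\varepsilon/k)$. So for $|y|<1-\varepsilon$, all $k$ eigenvalues lie in $(-1,1)$. For $y<y'$ in this range, $f_k(y)=\operatorname{tr}f(\mathcal J_k(y))$ satisfies
$$f_k(y')-f_k(y)=df\,\{x:\ y<\varphi_k(x)\le y'\}.\tag{3.4}$$
Substitute a Hermitian matrix for $y$ and multiples of $I$ for the other entries. Then
$$\operatorname{tr}f_k(D+A_1^*PA_1)=\operatorname{tr}f\big(\mathcal J_k(D)+[A_1,0]^*P[A_1,0]\big).\tag{3.5}$$
For fixed $k$, an instance for $f_k$ is therefore an instance for $f$.

Let $\nu$ be $\mu_c$ in the coordinate $\theta$. There is a sequence of integers $k\to\infty$ along which

- $\hat\nu(2jk+l)\to0$ for all integers $l$ and $j\ne0$;
- $e^{2ik\theta}\to1$ at every atom $\cos\theta\in(-1,1)$ of $\mu_a$.

Indeed, fix a tolerance and finitely many of these conditions. Those of the first kind hold on a set of $k$ of density one, by Lemma 1.5(c). Those of the second kind hold on a set of positive lower density, by the pigeonhole principle. A diagonal choice gives the sequence.

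Along this sequence, $|\varphi_k|\to\infty$ at every atom. The contribution of $\mu_a$ to (3.4) thus tends uniformly to zero. The joint distribution of $(\theta,k\theta\bmod\pi)$ under $\nu$ tends to the product of $\nu$ and the uniform distribution. The cotangent of a uniform angle has the Cauchy distribution. Hence $f_k-f_k(0)$ tends to a function $h_\varepsilon$ with
$$h_\varepsilon'(y)=\frac1\pi\int_{-1}^1\frac{\varepsilon\sqrt{1-x^2}}{(y-(1-\varepsilon)x)^2+\varepsilon^2(1-x^2)}\,d\mu_c(x),\qquad|y|<1-\varepsilon.$$
This derivative is smooth and positive. The convergence is locally uniform, because the $f_k$ are monotone and the limit is continuous.

Suppose $(1/h_\varepsilon')'''$ is nonzero somewhere, for some $\varepsilon$. Lemma 2.3 gives a gap for $h_\varepsilon$, with spectra in a compact subinterval. The gap persists for one sufficiently large fixed $k$, and (3.5) transfers it to $f$. It also survives rational approximation, since the atoms in a neighborhood of the relevant spectra have arbitrarily small total mass.

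Otherwise, every $g_\varepsilon=1/h'_\varepsilon$ is a polynomial of degree at most two. As $\varepsilon\to0$, the measures $dy/g_\varepsilon$ tend vaguely to $\mu_c$ on $(-1,1)$. Normalize the coefficient vectors of the $g_\varepsilon$, and pass to a nonzero limit $\tilde g$. Then $\tilde g\,d\mu_c$ is a constant multiple of Lebesgue measure. The constant is positive, because $\mu_c$ is nonzero and nonatomic.

Thus, if no interval yields a gap, exhausting $(0,\infty)$ by intervals shows that $\mu_c=dx/g_0$ for one polynomial $g_0$ of degree at most two. Finiteness of $f$ forces $g_0>0$ on $[0,\infty)$. This case was excluded.

*Step 2. If $f$ has at least three jumps, then $f$ is hard.*

We use the following construction here and in Step 3. Take distinct $x_1,\ldots,x_e>0$ and bounded symmetric matrices $M_1,\ldots,M_e$ of order $2N$. Fix a constant $\omega\ge1+\max_j\|M_j\|_2$, and put
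$$D=\operatorname{diag}\big((x_j-\delta\omega)I\big)_{j\le e},\qquad A_1=\delta^{1/2}\big[(\omega I-M_1)^{1/2},\ldots,(\omega I-M_e)^{1/2}\big].$$
For a projector $Q$ of rank $N$, write $D+A_1^*QA_1=\operatorname{diag}(x_jI)+\delta R$. Let $S_{jk}=R_{jk}/(x_j-x_k)$ for $j\ne k$, and $S_{jj}=0$. Conjugation by $e^{\delta S}$ removes the off-diagonal blocks up to $O(\delta^2)$. Up to errors $O(\delta^2)$, the eigenvalues near $x_j$ are therefore
$$x_j-\delta\omega\quad(N\text{ times}),\qquad x_j-\delta\lambda_i(M_j|_Q)\quad(1\le i\le N).\tag{3.6}$$

Now let $x_1,x_2,x_3$ be jump points, and take $(M_1,M_2,M_3)=(F_1,F_2,F_4)$ from Lemma 2.6. For a good graph, some $Q$ places every cluster strictly below its $x_j$. The infimum in (1.8) is then at most $\alpha=2N\sum_jf(x_j-)$. For a bad graph, more than $\eta^4N$ eigenvalues lie above their $x_j$, whatever $Q$ is. The objective is then at least
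$$\alpha+\eta^4N\min_j\mu_a\{x_j\}-o(1)N\qquad(\delta\to0).$$
This is a gap.

*Step 3. If $\mu_c$ is a positive multiple of $dx/g$ and $f$ has one or two jumps, then $f$ is hard.*

Scale so that $\mu_c=dx/g$. Let $x_1$ be a jump point and let $x_2>0$ be a point of continuity. Take $F,L,\eta$ from Lemma 2.5. Put $M_1=F+\eta I$, and define $M_2$ by
$$M_1/g(x_1)+M_2/g(x_2)=-L.$$
By (3.6), the objective equals
$$\text{constant}+\mu_a\{x_1\}\,k(Q)+\delta\operatorname{tr}(LQ)+O(\delta^2N),$$
where $k(Q)$ counts the eigenvalues in the first cluster that are at least $x_1$.

Let $\delta$ be small. Then $k(Q)=0$ if $F|_Q\succeq0$, and $k(Q)$ is always at least the number of eigenvalues of $F|_Q$ below $-2\eta$. If that number exceeds $\eta N$, the jump term outweighs all terms of order $\delta N$. Otherwise Lemma 2.5 applies. We obtain a gap of at least $\frac12\delta\gamma N$. $\square$

## 4 Optimization of $A+BXC$

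In the formulas below we assume, without loss of generality, that $B$ has full column rank, $C$ has full row rank and $t\le\min\{p,q\}$.

**Theorem 4.1.** *Let $f$ be a loss.*

(a) *Suppose $f(x)=b^{-1}\log(1+bx)$ with $b>0$, or $f(x)=x$ with $b=0$. Define*
$$M_B=B^*(I+bAA^*)^{-1}B,\qquad M_C=C(I+bA^*A)^{-1}C^*,$$
$$K=M_B^{-1/2}B^*(I+bAA^*)^{-1}AC^*M_C^{-1/2}.$$
*Then*
$$\min_{r(X)\le t}\rho_f(A+BXC)=\rho_f(A)-\sum_{i=1}^tf(\sigma_i^2(K)).\tag{4.1}$$
*A minimizer is $X=-M_B^{-1/2}(I+bKK^*)^{-1}K_tM_C^{-1/2}$, where $K_t$ retains the $t$ leading terms of a singular value decomposition of $K$.*

(b) *For every $\tau>0$,*
$$\min_{r(X)\le t}r_\tau(A+BXC)=\max\{r_\tau(A)-t,\ r_\tau(E_BA),\ r_\tau(AF_C)\}.\tag{4.2}$$

(c) *If $f$ is not a positive multiple of $x$, of $\log(1+bx)$ or of $\chi_\tau$, then $f$ is hard for (1.3).*

Formula (4.2) combines the spectral norm criterion of [21] with the kind of unrestricted singular value completion studied in [9].

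**Proof.** (a) Let $b>0$. The case $b=0$ follows by a limit. Put
$$\mathcal K(Y)=\begin{bmatrix}I&\sqrt b\,Y\\-\sqrt b\,Y^*&I\end{bmatrix},\qquad\text{so that}\quad\det\mathcal K(Y)=e^{b\rho_f(Y)}.$$
By nonsingular changes in $X$, we may assume $M_B=I$ and $M_C=I$. With $U=\operatorname{diag}(B,C^*)$, block inversion gives $U^*\mathcal K(A)^{-1}U=\mathcal K(-K)$. Therefore
$$\det\mathcal K(A+BXC)=\det\mathcal K(A)\,\det\mathcal K(-K)\,\det\big(\mathcal K(-K)^{-1}+\mathcal K(X)-I\big).$$
Let $R_1=(I+bKK^*)^{1/2}$, $R_2=(I+bK^*K)^{1/2}$ and $R=\operatorname{diag}(R_1,R_2)$. The last matrix equals $R^{-1}\mathcal K(K+R_1XR_2)R^{-1}$. Taking logarithms gives
$$\rho_f(A+BXC)=\rho_f(A)-\rho_f(K)+\rho_f(K+R_1XR_2).\tag{4.3}$$
By Weyl's inequalities, the last term is smallest when $R_1XR_2=-K_t$.

(b) Each of the three lower bounds follows from interlacing. For attainment, lower $\tau$ slightly if necessary, without changing the right-hand side. We may then assume that $\sqrt\tau$ is not a singular value of $A$, $E_BA$ or $AF_C$. Put $\Theta=\sqrt\tau I+\widehat A$ and
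$$k=\min\{t,\ r_\tau(A)-r_\tau(E_BA),\ r_\tau(A)-r_\tau(AF_C)\}.$$
By (1.7), there are matrices $U_1,U_2$ with $k$ columns each, lying in $\mathscr R(B)\oplus0$ and $0\oplus\mathscr R(C^*)$ respectively, such that $U_j^*\Theta^{-1}U_j\prec0$.

Put $U=[U_1,U_2]$. Choose a nonsingular $Z$ with $(Z^*)^{-1}$ close to $-U_1^*\Theta^{-1}U_2$, so that $\widehat Z^{-1}+U^*\Theta^{-1}U\prec0$. We have $U\widehat ZU^*=\widehat{BXC}$ for some $X$ of rank $k$. By (1.6), $\Theta+\widehat{BXC}$ is nonsingular with $r_\tau(A)-k$ negative eigenvalues. This proves (4.2).

(c) Problem (1.3) contains (1.2). By Theorem 3.1(c), only two cases remain. In both, we choose $B$ and $C$ so that $BXC=\operatorname{diag}(X,0)$.

*Case 1: $f=f_g$ with $c>0$.* For positive diagonal matrices $Y_1,Y_2$ and a square matrix $S$, put
$$Y=\begin{bmatrix}S&Y_2^{1/2}\\Y_1^{1/2}&0\end{bmatrix},\qquad T=(cY_2)^{1/2}g(Y_2)^{-1/2}S,\qquad M=\operatorname{diag}(Y_1,(cY_2)^{-1}).$$
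A Schur complement and the identity $u/(1+ux)=(u+cx)/g(x)$ give
$$\frac{\det(I+uY^*Y)}{\det(I+uY_2)}=\det\big(I+uY_1+uS^*(I+uY_2)^{-1}S\big)=\det\left(\begin{bmatrix}I\\T\end{bmatrix}^*(I+uM)\begin{bmatrix}I\\T\end{bmatrix}\right).$$
Divide by the corresponding identity for $v$ and use (3.1). Continuity in $S$, and in $b$ when $u=v$, yields
$$\rho_f(Y)=\operatorname{tr}f(Y_2)+\operatorname{tr}f(M|_{Q_T}).$$

Take $H,T_0,t$ from Lemma 2.4. Choose $Y_1,Y_2$ so that $M=I+\delta H$, and let $A$ be the matrix $Y$ corresponding to $T_0$. Then $r(X)=r(T-T_0)$, and uniformly in $X$,
$$\rho_f(A+BXC)=\text{constant}+\delta f'(1)\operatorname{tr}(HQ_T)+O(\delta^2N).$$
Under $r(X)\le t$, the infimum of the trace is at most $\alpha-\kappa t$ for a good graph and at least $\alpha-\kappa t+\gamma N$ for a bad one. So there is a gap for small $\delta$. It survives rational approximation, because $\sigma\mapsto f(\sigma^2)$ is uniformly continuous.

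*Case 2: $f=a_1\chi_{\tau_1}+a_2\chi_{\tau_2}$ with $a_1,a_2>0$ and $\tau_1\ne\tau_2$.* Put $s_j=\sqrt{\tau_j}$. The number $r_{\tau_j}(Y)$ counts the nonpositive eigenvalues of $s_jI+\widehat Y$.

We first show that the two thresholds can be made to test any two bounded symmetric matrices $\Theta_1,\Theta_2$ of the order of $\widehat X$. With $\Sigma=\operatorname{diag}(I,-I)$ and a large constant $\omega$, write
$$\Theta_j-s_jI=U_j\Sigma U_j^*,\qquad U_j=\big[(\Theta_j-s_jI+\omega I)^{1/2},\ \omega^{1/2}I\big]=\begin{bmatrix}B_j\\-C_j^*\end{bmatrix}.$$
Let
$$A=\begin{bmatrix}0&\sqrt{2\delta}B_1&\sqrt{2\delta}B_2\\\sqrt{2\delta}C_1&s_1I+\delta\Sigma&0\\\sqrt{2\delta}C_2&0&s_2I+\delta\Sigma\end{bmatrix},$$
where $\delta$ will be chosen last. We have
$$\begin{bmatrix}s_jI&s_jI+\delta\Sigma\\s_jI+\delta\Sigma&s_jI\end{bmatrix}^{-1}=-\frac1{2\delta}\begin{bmatrix}\Sigma&-\Sigma\\-\Sigma&\Sigma\end{bmatrix}+O(1).$$
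At the level $s_j$, the block belonging to the other threshold has a bounded inverse. Eliminating both blocks from $s_jI+\widehat{A+BXC}$ leaves
$$\Theta_j'+\widehat X,\qquad\Theta_j'=\Theta_j+O(\delta),$$
with $\Theta_j'$ independent of $X$. This remains true after a sufficiently accurate rational approximation of $A$. So, up to a known constant, $r_{\tau_j}(A+BXC)$ is the number $n_j(X)$ of nonpositive eigenvalues of $\Theta_j'+\widehat X$.

Take $F_j,\eta$ from Lemma 2.6. Let $X$ have order $2N$, and put $t=N$ and $\Lambda=\eta^{-2}$. For small $\zeta>0$, choose
$$\Theta_1=\begin{bmatrix}(\Lambda+\zeta)I&-\Lambda I\\-\Lambda I&(\Lambda+\zeta)I\end{bmatrix},\qquad\Theta_2=-\begin{bmatrix}F_1&F_3\\F_3&F_2\end{bmatrix}^{-1}.$$
Every feasible $X$ has $n_1(X)\ge0$ and $n_2(X)\ge N$, because $i_-(\Theta_2')=2N$ and $i_+(\widehat X)\le N$.

For a good graph, write $Q=VV^*$ in Lemma 2.6(a). Put $Z=(V^*F_3V)^{-1}$ and $X=VZV^*$. Then $0\preceq X\preceq\Lambda I$, so $\Theta_1+\widehat X\succeq\zeta I$ and $n_1(X)=0$. With $\mathcal V=\operatorname{diag}(V,V)$,
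$$\widehat Z^{-1}+\mathcal V^*(\Theta_2')^{-1}\mathcal V=-\operatorname{diag}(V^*F_1V,V^*F_2V)+O(\delta)\prec0.$$
By (1.6), $n_2(X)=N$. Both lower bounds are attained.

For a bad graph, suppose that $n_1(X)\le k$ and $n_2(X)\le N+k$. Choose a projector $Q=VV^*$ of rank $N$ with $QX=X$. At most $k$ singular values of $X-\Lambda I$ exceed $\Lambda+2\zeta$. Equivalently, $X^*X-\Lambda(X+X^*)$ has at most $k$ eigenvalues above $\zeta'=4\zeta(\Lambda+\zeta)$.

Compression to $\ker Q$ shows that $X(I-Q)$ has at most $k$ singular values above $\sqrt{\zeta'}$. Compression to $\mathscr R(Q)$ shows that $V^*(X+X^*)V$ has at most $k$ eigenvalues below $-\zeta'/\Lambda$. Hence
$$X=VZV^*+X_1+X_2,\qquad Z+Z^*\succeq0,\quad\|X_1\|_2=O(\sqrt\zeta),\quad r(X_2)\le2k.$$
With $\Theta=\Theta_2'+\widehat X_1$, it follows that $i_-(\Theta+\widehat{VZV^*})\le N+3k$.

Let $U$ be any of
$$\begin{bmatrix}V\\0\end{bmatrix},\qquad\begin{bmatrix}0\\V\end{bmatrix},\qquad\begin{bmatrix}V\\V\end{bmatrix}.$$
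On $\ker U^*$, the form $\widehat{VZV^*}$ is nonpositive. Thus $i_-(\Theta|_{\ker U^*})\le N+3k$, and (1.7) gives $i_+(U^*\Theta^{-1}U)\le3k$.

Up to $O(\sqrt\zeta)$, the three matrices $U^*\Theta^{-1}U$ are $-F_1|_Q$, $-F_2|_Q$ and $-F_4|_Q$. For small $\zeta$, Lemma 2.6(b) forces $3k>\eta^4N$. This gives a gap of $\frac13\eta^4N\min\{a_1,a_2\}$. $\square$

**Corollary 4.2.** *Assume $\mathrm P\ne\mathrm{NP}$, and let $f$ be a loss. The infimum in (1.2) or (1.3) has a polynomial-time approximation scheme only if $f$ belongs to the corresponding row of the table in Section 1. Conversely, every loss in that row with rational parameters has such a scheme.*

**Proof.** Necessity is part (c) of the two theorems.

Formulas (3.2) and (4.1) involve elementary functions of eigenvalues of matrices obtained rationally from the data. They can be evaluated to polynomially many bits in polynomial time. The minimum is zero if $E_BA=0$, $AF_C=0$ and $r(A)\le t$. Otherwise it is at least $f(\sigma^2)$ for a nonzero singular value $\sigma$ of one of these three matrices. This is at least $2^{-\mathrm{poly}}$ in the input length, so relative accuracy is also attainable.

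Formulas (3.3) and (4.2) require only signs of coefficients of characteristic polynomials. These coefficients depend rationally on at most two real variables, $\theta$ and $\varepsilon$. Real quantifier elimination in a fixed number of variables runs in polynomial time [3]. $\square$

For example, $x/(1+x)$, $\arctan x$ and the sum of two different numerical ranks are solvable for $A+BX$ but hard for $A+BXC$. The losses $1-e^{-x}$, $\min\{x,1\}$, $\log(1+\sqrt x)$, $x+\chi_1$ and $x^a$ with $0<a\ne1$ are hard for both.

## 5 Comparing rank minimization with norm minimization

The rank corresponds to a jump at zero, which our definition of a loss excludes. It is a limit of both solvable families in Theorem 4.1, but their minima behave differently.

As $\tau\downarrow0$, (4.2) can remain below (1.4). For instance, $\begin{bmatrix}x&1\\1&0\end{bmatrix}$ always has rank two, while its numerical rank is at most one for large $x$. The logarithmic loss, in contrast, recovers the exact minimal rank.

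**Theorem 5.1.** *For all $A,B,C,t$, with $Y=A+BXC$,*
$$\lim_{b\to\infty}\frac1{\log b}\min_{r(X)\le t}\log\det(I+bY^*Y)=\min_{r(X)\le t}r(Y).$$

**Proof.** A fixed rank minimizer gives the upper bound. The inequalities $\sigma_i(Y)\ge\sigma_{i+t}(A)$ give the lower bound $r(A)-t$.

For the other lower bound, take $B$ and $C^*$ to be isometries, and put $U=\operatorname{diag}(B,C^*)$. In suitable bases, $M_B$, $M_C$ and $U^*\mathcal K(A)^{-1}U$ are principal submatrices of $\mathcal K(A)^{-1}$. The last has determinant $\det M_B\det M_C\det\mathcal K(K)$. Jacobi's complementary minor identity and (4.3) give
$$\rho_f(Y)\ge\rho_f(A)-\rho_f(K)=\rho_f(E_BA)+\rho_f(AF_C)-\rho_f(E_BAF_C).$$
After multiplication by $b/\log b$, the right-hand side tends to $r(E_BA)+r(AF_C)-r(E_BAF_C)$. By block elimination, this is the second term in (1.4). $\square$

The rank and the Frobenius norm can each be minimized in closed form. Their combination is already hard when $C=I$.

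**Theorem 5.2.** *For some $\varepsilon>0$, it is NP-hard to approximate*
$$\min_{r(X)\le t}\big\{r(A+BX)+\|A+BX\|^2\big\}$$
*within the factor $1+\varepsilon$.*

**Proof.** Take $H,T_0,\kappa$ from Lemma 2.4, with $T_0$ of order $n$. For a large constant $\omega$ and a small rational $\zeta>0$, put
$$U=\begin{bmatrix}I\\T_0\end{bmatrix},\qquad D=\operatorname{diag}(0_n,I_{2n}),\qquad A_1=\big[\zeta U,\ (\omega I-H/\kappa)^{1/2}\big].$$
Apply Lemma 1.3 with $s=n$ and $P=I-Q$. The objective is
$$\text{constant}+r(PU)+\kappa^{-1}\operatorname{tr}(HQ)+O(\zeta^2n).$$
If $Q=Q_T$, then $r(PU)=r(T-T_0)$, so the variable part is $\psi(T)/\kappa$.

Any other subspace $\mathscr R(Q)$ is a limit of graphs containing $\mathscr R(Q)\cap\mathscr R(U)$. These graphs satisfy $r(T-T_0)\le r(PU)$, so the lower bound of Lemma 2.4 extends to $Q$. The problem therefore has a gap. Rational approximation of the square root does not affect the rank term. $\square$

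## 6 Concluding remarks

Theorems 3.1 and 4.1 classify all nondecreasing right-continuous losses vanishing at zero. For continuous losses, solvability is decided by a differential equation: $(1/f')'''=0$ for $A+BX$, and $(1/f')''=0$ for $A+BXC$. In particular, unless $\mathrm P=\mathrm{NP}$, least squares and the log-determinant are the only continuous objectives of the form (1.1) for which (1.3) has an efficiently computable formula.

The hardness results concern complex $X$ and allow $t$ to grow with the input. They do not decide the problem for constant $t$. Nor have we classified functions with a jump at zero. Formula (1.4) and Theorem 5.2 show that both solvable and hard cases occur among them.

## References

[1] T.W. Anderson, Estimating linear restrictions on regression coefficients for multivariate normal distributions. Ann. Math. Statist. 22 (1951), 327–351.

[2] T. Ayral, E. Cancès, F.M. Faulstich, L. Lin and A. Negre, A quadratic Grassmann manifold optimization problem arising from quantum embedding methods. arXiv:2603.17080.

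[3] S. Basu, R. Pollack and M.-F. Roy, Algorithms in Real Algebraic Geometry, 2nd ed. Springer, 2006.

[4] B. Bernhardsson, A. Rantzer and L. Qiu, Real perturbation values and real quadratic forms in a complex vector space. Linear Algebra Appl. 270 (1998), 131–154.

[5] R. Bhatia, Matrix Analysis. Springer, 1997. (For the interlacing and perturbation inequalities used throughout.)

[6] C. Eckart and G. Young, The approximation of one matrix by another of lower rank. Psychometrika 1 (1936), 211–218.

[7] U. Feige, M.M. Halldórsson, G. Kortsarz and A. Srinivasan, Approximating the domatic number. SIAM J. Comput. 32 (2002), 172–195.

[8] S. Friedland and A. Torokhti, Generalized rank-constrained matrix approximations. SIAM J. Matrix Anal. Appl. 29 (2007), 656–659.

[9] I. Gohberg, L. Rodman, T. Shalom and H.J. Woerdeman, Bounds for eigenvalues and singular values of matrix completions. Linear Multilinear Algebra 33 (1993), 233–249.

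[10] A.W. Harrow, Quantum expanders from any classical Cayley graph expander. Quantum Inf. Comput. 8 (2008), 715–721.

[11] P. Kacham and D.P. Woodruff, Reduced-rank regression with operator norm error. arXiv:2011.04564.

[12] Y. Katznelson, An Introduction to Harmonic Analysis, 3rd ed. Cambridge University Press, 2004.

[13] Z. Lai, L.-H. Lim and K. Ye, Grassmannian optimization is NP-hard. SIAM J. Optim. 35 (2025).

[14] P. Lancaster and L. Rodman, Canonical forms for Hermitian matrix pairs under strict equivalence and congruence. SIAM Rev. 47 (2005), 407–443.

[15] C.-K. Li and N.-S. Sze, Canonical forms, higher rank numerical ranges, totally isotropic subspaces, and matrix equations. Proc. Amer. Math. Soc. 136 (2008), 3013–3023.

[16] Z. Li and L.-H. Lim, Generalized matrix nearness problems. arXiv:2209.14954.

[17] A. Lubotzky, Discrete Groups, Expanding Graphs and Invariant Measures. Birkhäuser, 1994.

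[18] L. Mirsky, Symmetric gauge functions and unitarily invariant norms. Quart. J. Math. 11 (1960), 50–59.

[19] G.C. Reinsel and R.P. Velu, Multivariate Reduced-Rank Regression: Theory and Applications. Springer, 1998.

[20] D. Sondermann, Best approximate solutions to matrix equations under rank restrictions. Statistical Papers 27 (1986), 57–66.

[21] K.C. Sou and A. Rantzer, On generalized matrix approximation problem in the spectral norm. Linear Algebra Appl. 436 (2012), 2331–2341.

[22] Y. Tian, Analytical formulas for calculating the extremal ranks of the matrix-valued function $A+BXC$ when the rank of $X$ is fixed. arXiv:1301.3675.

[23] R.T. Wang, C.-K. Li and L.-H. Lim, Generalized matrix nearness problems II. arXiv:2605.30181.
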